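# Learning Truncated Exponential Families When Only the True Density Is Log-Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in a $k$-parameter exponential family from samples truncated to an arbitrary set of mass at least $\alpha$, given by a membership oracle. Lee, Wibisono and Zampetakis solved this problem with $\tilde O(k/\epsilon^2)$ samples for polynomial sufficient statistics of constant degree. Their method needs a known convex set of parameters on which every density is log-concave, well conditioned and efficiently samplable. We obtain the same rate in polynomial time, for constant $\alpha$ and degree, assuming log-concavity of the true density alone. We need no such set and no sampler for the model. Instead we use pointwise evaluation of the unnormalized density, crude bounds that enter only logarithmically, and either a rough scaling of the data space $\mathbb R^m$ or $m+1$ extra samples. In particular, for fixed $d$ and $\alpha$, the logarithm of any density $e^{-U}$, with $U$ a convex polynomial of degree $d$, can be learned in $L^2$, up to an additive constant, from $\tilde O(m^d/\epsilon^2)$ truncated samples in polynomial time.

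## 1 Introduction

Data are truncated when observations outside a set $S$ are never recorded, as happens with detection limits and eligibility rules. Corrections for the resulting bias go back to Galton, Pearson and Fisher. The first efficient method in high dimensions, for Gaussians and a set given by a membership oracle, is due to Daskalakis, Gouleakis, Tzamos and Zampetakis [1].

Lee, Wibisono and Zampetakis [2] extended it to exponential families $p_\theta(x)\propto h(x)e^{\theta^\top T(x)}$ with polynomial statistics $T:\mathbb R^m\to\mathbb R^k$. They recover $\theta^*$ to error $\epsilon$ with $\tilde O(k/\epsilon^2)$ samples and queries. Their algorithm simulates the model at every iterate, so its hypotheses concern a whole convex set $\Theta$. For each $\theta\in\Theta$, the density must be log-concave and samplable, and $\mathrm{Cov}_\theta[T]$ must be bounded above and below. The analysis also uses a projection onto $\Theta$ and needs $\theta^*$ well inside it; see the account in [3].

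These requirements exclude natural models. Consider all densities $e^{-U}$ with $U$ a convex quartic. Deciding whether a quartic is convex is NP-hard [4], so the natural choice of $\Theta$ is intractable. Moreover, every neighborhood of the standard Gaussian in the space of quartics contains parameters that define no distribution. This suggests the following question.

> *Can the rate $\tilde O(k/\epsilon^2)$ be reached in polynomial time if only the distribution that generated the data is well behaved?*

### 1.1 Our Results

The answer is yes.

**Informal Theorem** (see Theorem 3.1). *Suppose that $p_{\theta^*}$ is log-concave, $T$ has constant degree, and $S$ has constant mass. Suppose we can evaluate $h$ and $T$, and know crude upper bounds on $\|\theta^*\|$ and $\mathrm{Cov}_{\theta^*}[T]$ and a polynomially accurate scaling of $x$. Then $\tilde O(k/\epsilon^2)$ samples and membership queries suffice to find, in polynomial time, $\hat\theta$ with $\mathrm{Var}_{\theta^*}[(\hat\theta-\theta^*)^\top T]\le\epsilon^2$.*

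Nothing is assumed about any other parameter. If $\mathrm{Cov}_{\theta^*}[T]\succeq\lambda I$, we recover the Euclidean guarantee of [2] (Corollary 3.2). The dependence on $1/\alpha$ is polynomial for fixed degree. The rate $k/\epsilon^2$ is necessary already for an untruncated Gaussian mean.

For convex polynomial potentials, all the crude bounds can be found from the data (Corollary 3.3). We know of no earlier polynomial-time algorithm with this sample complexity for convex quartics, even without truncation.

To test a candidate $\theta$, we start a Metropolis walk for $\theta$ at a data point. The direction of time between the two ends of the walk follows an exact logistic model with coefficient $\theta-\theta^*$, whether or not the walk mixes. We choose each candidate as the centroid of a posterior built from these observations. The main work is to show that every wrong candidate produces a signal that is not polynomially small in the dimension. For this we confine the walk to a Gaussian window of random width. At a suitable width, the candidate differs from the truth by enough to be detected, but too little to spoil mixing.

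### 1.2 Related Work

**Truncated statistics.** Karatapanis, Kontonis and Tzamos [5] reduced the dependence on $1/\alpha$ in [2] from super-polynomial to polynomial. Their method also samples from the model at its iterates. Unknown truncation sets are treated under further restrictions in [3, 6, 7].

**Estimation without a sampler.** Score matching avoids simulation, but its efficiency bounds involve isoperimetric and smoothness constants [8]. For general polynomial potentials, the known bounds lose polynomial factors in the dimension and coefficient size [9]. Starting a chain at the data is Hinton's contrastive divergence [10]. Its near-optimal analysis in [11] assumes a mixing condition throughout the parameter space.

**Borrowed ideas.** The logistic law for the direction of time is a form of Crooks' fluctuation relation [12]. It appears in learning in [13, 14]. Conditioning on a noisy copy of a sample is used in recovery likelihood [15] and stochastic localization, and inequality (6) below is variance conservation as in [16]. We also use tempered posteriors [17], the randomized centroid method [18], and weak Poincaré inequalities [19]. Our contributions are the detection bound for arbitrary candidates (Proposition 3.8) and the resulting theorem.

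## 2 Preliminaries

**Notation.** We write $\nu F=\int F\,d\nu$ and $\|F\|_\nu^2=\nu F^2$. The letters $C,c$ denote large and small absolute constants, and $C_d$ denotes a quantity of the form $(Cd)^{Cd}$. All may change between occurrences. For a density $\nu$, define its envelope $\nu^{[\rho]}(x)=\sup_{\|v\|\le\rho}\nu(x+v)$. Call $\nu$ *$\tau$-curved* if $\nu(x)e^{\|x\|^2/2\tau^2}$ is log-concave.

**Model.** For every $\theta\in\mathbb R^k$, put $f_\theta(x)=h(x)e^{\theta^\top T(x)}$. This function need not be integrable. The true density is $\mu=p_{\theta^*}\propto f_{\theta^*}$ on $\mathbb R^m$. We receive independent samples from $\mu$ conditioned on a measurable set $S$ with $\mu(S)\ge\alpha$, and we may query membership in $S$. Real arithmetic, elementary functions, Gaussian and uniform draws, and evaluations of $h$ and $T$ have unit cost.

- **A1 (Crude bounds).** $\|\theta^*\|\le R$, $\mathrm{Cov}_\mu[T]\preceq LI$, and $a^2I\preceq\mathrm{Cov}_\mu[x]\preceq b^2I$.
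- **A2 (Log-concavity at the truth).** $f_{\theta^*}$ is log-concave.
- **A3 (Polynomial statistics).** Each coordinate of $T$ is a polynomial of degree at most $d$, where $d\ge1$.

We use four known facts.

**Fact 2.1** ([20, 21]). If $\nu$ is a log-concave density and $f\ne0$ is a polynomial of degree at most $d$, then
$$\nu(|f|\le r\|f\|_\nu)\le Cd\,r^{1/d}\quad(r>0),\qquad \nu(|f|>(Cr)^d\|f\|_\nu)\le e^{-r}\quad(r\ge1).$$
In particular, $\nu f^4\le C_d\|f\|_\nu^4$.

**Fact 2.2** (see [22]). If $\nu$ is $\tau$-curved, then $\mathrm{Var}_\nu F\le\tau^2\nu\|\nabla F\|^2$. Also, $\nu e^{F-\nu F}\le e^{\tau^2\Lambda^2/2}$ for $\Lambda$-Lipschitz $F$. The convolution $\nu*\mathcal N(0,\sigma^2I)$ is $\sqrt{\tau^2+\sigma^2}$-curved.

**Fact 2.3** ([23, Section 5]). Let $\nu$ be a log-concave density on $\mathbb R^m$ with mean $x_0$ and covariance $\Sigma$, and put $r=\|\Sigma^{-1/2}(x-x_0)\|$. Every closed halfspace containing $x$ has mass at least $1/e-r$. If $r\le1/9$, then $\nu(x)\ge e^{-Cm}\sup\nu$.

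**Fact 2.4** ([23, 24]). Let $F$ be convex and $M$-Lipschitz on a ball of radius $R$ in $\mathbb R^k$. The density proportional to $e^{-F}$ on that ball can be sampled to total variation error $\delta$ with $\mathrm{poly}(k,\log(2+MR),1/\delta)$ operations and evaluations of $F$.

## 3 Learning by Time Reversal

**Theorem 3.1 (Main).** *Assume A1–A3, with $R,L,a,b,d,\alpha$ known. For $\epsilon\in(0,1]$, set*
$$\ell=\log\frac{e\,mkd\,b\,(1+R^2L)}{a\,\alpha\,\epsilon},\qquad n=\Big\lceil C_d\,\frac{k\,\ell^2}{\alpha^{2d+1}}\Big(\frac1{\epsilon^2}+\frac{\ell^{2d+1}}{\alpha}\Big)\Big\rceil .$$
*Algorithm 1 uses $n$ truncated samples, $n$ membership queries and $\mathrm{poly}(m,n,b/a)$ operations. With probability at least $0.995$, its output satisfies*
$$\mathrm{Var}_\mu\big[(\hat\theta-\theta^*)^\top T\big]\le\epsilon^2 .$$
*If $a,b$ are not given, $m+1$ further samples suffice to obtain the same conclusion with probability $0.99$, with $b/a$ replaced by $(Cm/\alpha)^C$.*

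Applying the theorem with accuracy $\min\{1,\epsilon\sqrt\lambda\}$ gives the guarantee of [2].

**Corollary 3.2.** *Suppose also that $\mathrm{Cov}_\mu[T]\succeq\lambda I$ for a known $\lambda>0$. For fixed $\alpha$ and $d$, $\tilde O(k+k/(\lambda\epsilon^2))$ samples and queries give $\|\hat\theta-\theta^*\|\le\epsilon$ with probability $0.99$.*

**Corollary 3.3.** *Let $\mu=e^{-U}$ be a density on $\mathbb R^m$, where $U$ is a convex polynomial of degree at most $d$, and let $\mu(S)\ge\alpha$. Fix $d$. Given only $d,\alpha,\epsilon$, one can find a polynomial $\hat U$ with $\mathrm{Var}_\mu[\hat U-U]\le\epsilon^2$ with probability $0.99$. This takes $\tilde O(m^d\alpha^{-2d-2}\epsilon^{-2})$ samples and queries, and $\mathrm{poly}(m,1/\alpha,1/\epsilon)$ time.*

The algorithm uses the following parameters, for $0\le i\le N$:
$$N=\lceil Cd\ell\rceil,\qquad \tau_i^2=2^{-i}\,\frac{100mb^2}{\alpha},\qquad \rho_i=\frac{c\alpha\min\{a,\tau_i\}}{mN},\qquad \delta=c\alpha^2,$$
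$$\sigma_i=\frac{c\delta\rho_i^2}{m\tau_i},\qquad t=\Big\lceil\Big(\frac{CmNb}{a\alpha}\Big)^{C}\Big\rceil,\qquad G=\frac{160\sqrt{NkL}}{\alpha}.$$
Let $s(w)=1/(1+e^{-w})$. A *lazy Metropolis step* with target $g$ and size $\sigma$ proposes $\tilde x\sim\mathcal N(x,2\sigma^2I)$ and moves there with probability $\frac12\min\{1,g(\tilde x)/g(x)\}$.

**Algorithm 1 (Estimator).**

1. For $j=1,\dots,n$:
   - Define the density $\pi_j(\vartheta)\propto \mathbf 1\{\|\vartheta\|\le R\}\prod_{r<j}s\big((\theta_r-\vartheta)^\top D_r\big)^{1/2}$.
   - Let $\theta_j$ be the average of $Ckn$ independent draws, each within total variation $1/(Ckn^2)$ of $\pi_j$ and lying in the ball.
   - Let $D_j=\mathrm{Experiment}(\theta_j)$.
2. Return $\theta_J$, where $J$ is uniform on $\{1,\dots,n\}$.

**Algorithm 2 (Experiment($\theta$)).**

1. Take a fresh truncated sample $X$. Draw $i$ uniformly from $\{0,\dots,N\}$, and draw $Z\sim\mathcal N(X,\tau_i^2I)$.
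2. Starting at $X$, run $t$ lazy Metropolis steps of size $\sigma_i$ with target $f_\theta(x)e^{-\|x-Z\|^2/2\tau_i^2}$. Call the endpoint $X'$.
3. If $X'\in S$ and $\|T(X')-T(X)\|\le G$, return $D=T(X')-T(X)$. Otherwise return $D=0$.

The walk ignores $S$, and only its endpoint is queried. We measure the signal of an experiment by
$$\mathcal I(\theta)=\mathbb E\min\{1,((\theta-\theta^*)^\top D)^2\}.$$

### 3.1 Each Experiment Is a Logistic Observation

**Lemma 3.4.** *Let $u=\theta-\theta^*$ and $D=\mathrm{Experiment}(\theta)$. For every measurable $\varphi\ge0$,*
$$\mathbb E\varphi(D)=\mathbb E\big[s(u^\top D)\varphi(D)+s(-u^\top D)\varphi(-D)\big].$$

*Proof.* Fix $i$ and $Z$, and let $g$ be the target of the walk. Its $t$-step kernel $K$ satisfies detailed balance: the measure $g(x)\,dx\,K(x,dx')$ is symmetric. This does not require $g$ to be integrable.

The conditional density of $X$ is proportional to $\mathbf 1_S(x)g(x)e^{-u^\top T(x)}$. So, on the acceptance event of step 3, the law of $(X,X')$ is $e^{-u^\top T(x)}$ times a symmetric measure. Exchanging $x$ and $x'$ gives
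$$\mathbb E\varphi(-D)=\mathbb E[\varphi(D)e^{-u^\top D}],$$
since rejections contribute equally to both sides.

Apply this identity to the function $w\mapsto\varphi(w)s(u^\top w)$. It yields $\mathbb E[s(-u^\top D)\varphi(-D)]=\mathbb E[s(-u^\top D)\varphi(D)]$. Adding $\mathbb E[s(u^\top D)\varphi(D)]$ finishes the proof. ∎

### 3.2 The Total Signal Is Small

**Lemma 3.5.** $\sum_{j\le n}\mathbb E\,\mathcal I(\theta_j)\le Ck\log(e+RGn)$.

*Proof.* The density $\pi_j$ is log-concave. Call $\theta_j$ *deep* if every closed halfspace containing it has $\pi_j$-mass at least $1/4$. By Chebyshev's inequality, with probability at least $1-1/n$, $\theta_j$ is within Mahalanobis distance $1/10$ of the mean of $\pi_j$. In that case it is deep by Fact 2.3.

Define the potential
$$\Phi_j=\int\prod_{r<j}\left(\frac{s((\theta_r-\vartheta)^\top D_r)}{s((\theta_r-\theta^*)^\top D_r)}\right)^{1/2}\pi_1(d\vartheta),\qquad\Phi_1=1,$$
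and put $H(w,w')=\sqrt{s(w)s(w')}+\sqrt{s(-w)s(-w')}$. Condition on the past and on $\theta_j$. Lemma 3.4 gives
$$\mathbb E\,\frac{\Phi_{j+1}}{\Phi_j}=\mathbb E_{D_j}\,\mathbb E_{\vartheta\sim\pi_j}H\big((\theta_j-\theta^*)^\top D_j,\ (\theta_j-\vartheta)^\top D_j\big).$$

We have $H(w,w')=\cos\big(\arcsin\sqrt{s(w)}-\arcsin\sqrt{s(w')}\big)$. Hence $H\le1$ always, and if $ww'\le0$, then
$$H(w,w')\le H(w,0)=\sqrt{\tfrac12\big(1+\mathrm{sech}(w/2)\big)}\le1-\tfrac1{40}\min\{1,w^2\}.$$
If $\theta_j$ is deep, the condition $ww'\le0$ has $\pi_j$-probability at least $1/4$ for every value of $D_j$. Jensen's inequality therefore gives
$$\mathbb E\log\Phi_{n+1}\le-\frac1{160}\Big(\sum_{j\le n}\mathbb E\,\mathcal I(\theta_j)-1\Big).$$

For a lower bound, shrink the ball of radius $R$ toward $\theta^*$ by the factor $\gamma=\min\{1,1/(2RGn)\}$. The resulting set has $\pi_1$-mass $\gamma^k$. On it, the integrand of $\Phi_{n+1}$ is at least $e^{-1/2}$, because $\log s$ is 1-Lipschitz and $\|D_r\|\le G$. Thus $\Phi_{n+1}\ge e^{-1/2}\gamma^k$. Combining the two bounds proves the lemma. ∎

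### 3.3 Every Wrong Parameter Gives a Signal

The next lemma says that narrowing the Gaussian window by one scale rarely collapses the variance of a polynomial.

**Lemma 3.6.** *Let $\nu$ be $\tau$-curved, $X\sim\nu$, and $W\sim\mathcal N(X,\tau^2I)$. Every nonconstant polynomial $\Delta$ of degree at most $d$ satisfies*
$$\mathbb E\left[\frac{\mathrm{Var}_\nu\Delta}{\mathrm{Var}(\Delta(X)\mid W)}\right]\le C_d .$$

Once the variance is polylogarithmically small, a walk with the wrong target still explores the true distribution.

**Lemma 3.7.** *Let $\nu$ be $\tau$-curved, with $\int\nu^{[\rho]}\le9/8$ for some $0<\rho\le\tau$. Let $\delta\in(0,1/2)$, $\sigma=c\delta\rho^2/(m\tau)$ and $t\ge C(\tau/\sigma)^4\delta^{-3}$. Let $\Delta$ be a polynomial of degree at most $d$ with*
$$\mathrm{Var}_\nu\Delta\le(Cd\log(t/\delta))^{-2d}.$$
*Draw $X\sim\nu$, and let $X'$ result from $t$ lazy Metropolis steps of size $\sigma$ with target $\nu e^\Delta$. Then, for all measurable $A,B$,*
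$$\Pr[X\in A,\ X'\in B]\ge e^{-6}\nu(A)\nu(B)-\delta .$$

Together they give the bound that takes the place of strong convexity in [2]. All three statements are proved in Appendix B.

**Proposition 3.8.** *For every $\|\theta\|\le R$, the polynomial $\Delta=(\theta-\theta^*)^\top T$ satisfies*
$$\mathcal I(\theta)\ge\frac{\alpha^{2d+1}}{C_d\,\ell}\,\min\Big\{\mathrm{Var}_\mu\Delta,\ \frac{\alpha}{\ell^{2d+1}}\Big\}.\tag{1}$$

### 3.4 Analysis of the Algorithm

*Proof of Theorem 3.1.* Since $\log(e+RGn)=O(d\ell)$, Lemma 3.5 gives $\mathbb E\,\mathcal I(\theta_J)=O(kd\ell/n)$. If the variance for $\theta_J$ exceeds $\epsilon^2$, then (1) gives
$$\mathcal I(\theta_J)\ge\frac{\alpha^{2d+1}}{C_d\,\ell}\min\{\epsilon^2,\alpha\ell^{-2d-1}\}.$$
By Markov's inequality, this event has probability at most $0.005$ when the constant in $n$ is large enough.

Each round uses one sample, one query and $t$ Metropolis steps. The function $-\log\pi_j$ is convex and $nG$-Lipschitz on the ball, so Fact 2.4 bounds the cost of computing $\theta_j$. The final assertion of the theorem is proved in Appendix C.1. ∎

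## 4 Discussion

Log-concavity of the data distribution alone supports near-optimal estimation under arbitrary truncation. No tractable description of the log-concave members of the family is needed.

The guarantee concerns the parameter and the log-density. The function $f_{\hat\theta}$ need not be integrable. When a valid closed convex set containing $\theta^*$ is available, as in [2], projecting onto it preserves Corollary 3.2. We have not optimized the powers of $1/\alpha$ and $\ell$, or the running time.

## References

1. C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
2. J. H. Lee, A. Wibisono, M. Zampetakis. Learning exponential families from truncated samples. NeurIPS 2023.
3. J. H. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.
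4. A. A. Ahmadi, A. Olshevsky, P. Parrilo, J. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program., 2013.
5. K. Karatapanis, V. Kontonis, C. Tzamos. Oracle efficient truncated statistics. ICLR 2025.
6. H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.
7. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.
8. F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR 2023.
9. C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. NeurIPS 2023.
10. G. Hinton. Training products of experts by minimizing contrastive divergence. Neural Comput., 2002.
11. P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. NeurIPS 2024.
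12. G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Phys. Rev. E, 1999.
13. C. Ceylan, M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. ICML 2018.
14. O. Yair, T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. ICLR 2021.
15. R. Gao, Y. Song, B. Poole, Y. N. Wu, D. Kingma. Learning energy-based models by diffusion recovery likelihood. ICLR 2021.
16. Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
17. T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist., 2006.
18. D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
19. M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal., 2001.
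20. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
21. F. Nazarov, M. Sodin, A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeros of random analytic functions. Algebra i Analiz, 2002.
22. A. Saumard, J. Wellner. Log-concavity and strong log-concavity: a review. Statist. Surv., 2014.
23. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms, 2007.
24. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
25. M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. High Dimensional Probability VII, 2016.

## A Estimates for Log-Concave Densities

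In this appendix, $f$ is a polynomial of degree at most $d$.

**Change of measure.** If $\nu,\nu'$ are log-concave and $\mathrm{TV}(\nu,\nu')\le1/4$, then
$$\|f\|_{\nu'}\le(Cd)^d\|f\|_\nu.\tag{2}$$
Indeed, the set $\{|f|\le2\|f\|_\nu\}$ has $\nu$-mass at least $3/4$, and hence $\nu'$-mass at least $1/2$. Apply Fact 2.1 to $\nu'$.

**Envelopes.** If $\nu$ is log-concave with covariance at least $a^2I$, and $\rho\le ca/m$, then
$$\int\nu^{[\rho]}\le1+Cm\rho/a.\tag{3}$$
To prove this, let $x_0$ be the mean and put $\gamma=9\rho/a$. For $\|v\|\le\rho$,
$$(1-\gamma)y+\gamma x_0=(1-\gamma)(y+v)+\gamma\Big(x_0-\frac{1-\gamma}{\gamma}v\Big).$$
The last point in parentheses lies within $a/9$ of $x_0$. Log-concavity and Fact 2.3 give $\nu((1-\gamma)y+\gamma x_0)\ge e^{-Cm\gamma}\nu(y+v)$. Taking the supremum over $v$ and integrating yields $\int\nu^{[\rho]}\le e^{Cm\gamma}(1-\gamma)^{-m}$, which implies (3).

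Any density $\nu$ and its translates by $\|v\|\le\rho$ lie below $\nu^{[\rho]}$. Therefore
$$\mathrm{TV}(\nu,\nu(\cdot+v))\le\int\nu^{[\rho]}-1.\tag{4}$$

**Derivatives.** For every coordinate $j$,
$$\|\partial_jf\|_\mu\le C_d\,(m/a)\,\|f\|_\mu.\tag{5}$$
Take $\rho=ca/m$. By (2)–(4), $\|f(\cdot+v)\|_\mu\le C_d\|f\|_\mu$ whenever $\|v\|\le\rho$. Newton's forward-difference formula gives $\partial_jf(x)=\rho^{-1}\sum_{r=0}^dc_rf(x+r\rho e_j/d)$ with $\sum_r|c_r|\le d2^{d+1}$. The triangle inequality gives (5).

**Variance conservation.** Let $\nu$ be $\tau$-curved, $X\sim\nu$ and $Y\sim\mathcal N(X,\sigma^2I)$, with $\sigma\le\tau$. For bounded or polynomial $F$,
$$\mathrm{Var}_\nu F\le\frac{3\tau^2}{\sigma^2}\,\mathbb E\,\mathrm{Var}(F(X)\mid Y).\tag{6}$$
The gradient of $y\mapsto\mathbb E[F\mid Y=y]$ is $\sigma^{-2}\mathrm{Cov}(F,X\mid Y=y)$. The conditional law is $\sigma$-curved, so its covariance is at most $\sigma^2I$. By Cauchy–Schwarz, the squared norm of the gradient is at most $\sigma^{-2}\mathrm{Var}(F\mid Y=y)$. Fact 2.2, applied to the law of $Y$, now gives
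$$\mathrm{Var}\,\mathbb E[F\mid Y]\le(1+\tau^2/\sigma^2)\,\mathbb E\,\mathrm{Var}(F\mid Y).$$
The law of total variance gives (6).

## B Proofs for the Signal Bound

### B.1 Proof of Lemma 3.6

Let $\nu_w$ be the law of $X$ given $W=w$; it is $\tau$-curved. Put $V(w)=\mathrm{Var}_{\nu_w}\Delta>0$ and $\omega=(\Delta-\nu_w\Delta)^2/V(w)$. Then $\nu_w\omega=1$, and $\nu_w\omega^2\le C_d$ by Fact 2.1.

For a unit vector $v$, let $\zeta(x)=v^\top(x-\mathbb E[X\mid W=w])$. Differentiation gives
$$v^\top\nabla\log V(w)=\tau^{-2}\nu_w(\omega\zeta).$$
For every $r>0$, the entropy inequality, Jensen's inequality and Fact 2.2 give
$$r\,\nu_w(\omega\zeta)\le\nu_w(\omega\log\omega)+\log\nu_we^{r\zeta}\le\log C_d+r^2\tau^2/2 .$$
Optimizing over $r$ shows that $\log V$ is $(\Lambda/\tau)$-Lipschitz, where $\Lambda^2=2\log C_d$.

The law of $W$ is $\sqrt2\tau$-curved. Apply Fact 2.2 to $\log V$ and to $-\log V$, and multiply the results:
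$$\mathbb E[V(W)]\cdot\mathbb E[1/V(W)]\le e^{2\Lambda^2}.$$
Finally, (6) gives $\mathrm{Var}_\nu\Delta\le3\,\mathbb E[V(W)]$. ∎

### B.2 Proof of Lemma 3.7

Let $q$ and $q_2=q*q$ be the densities of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,2\sigma^2I)$. Define
$$\mathcal E_\nu(F)=\frac12\iint\min\{\nu(x),\nu(x')\}\,q_2(x-x')\,(F(x)-F(x'))^2\,dx\,dx'.$$

**Step 1: a weak Poincaré inequality.** Put $M=C\tau^2/(\sigma\delta)^2$. Let $Y\sim\mathcal N(X,\sigma^2I)$, with density $\hat\nu=\nu*q$, and let $X''$ be a conditionally independent copy of $X$ given $Y$. The triple has density
$$\nu(x)\nu(x'')\,q(y-x)q(y-x'')/\hat\nu(y).$$
Call the triple typical if $x$ and $x''$ lie within $\rho$ of $y$ and $\nu^{[\rho]}(y)\le M\hat\nu(y)$. For a typical triple,
$$\nu(x)\nu(x'')/\hat\nu(y)\le M\min\{\nu(x),\nu(x'')\}.$$

Each distance condition fails with probability at most $3m^2\sigma^4/\rho^4\le1/M$, by the fourth moment and the choice of $\sigma$. The envelope condition fails with probability at most $M^{-1}\int\nu^{[\rho]}\le2/M$. Thus every $F$ with values in $[0,1]$ satisfies
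$$\mathbb E\,\mathrm{Var}(F\mid Y)=\tfrac12\mathbb E(F(X)-F(X''))^2\le M\mathcal E_\nu(F)+2/M.\tag{7}$$

**Step 2: mixing for a clipped target.** Let $f=\Delta-\nu\Delta$, let $\bar f$ be $f$ clipped to $[-1,1]$, and let $\tilde\nu\propto\nu e^{\bar f}$ be a probability density. Then $e^{-2}\nu\le\tilde\nu\le e^2\nu$. By (6) and (7), for $F$ as above,
$$\mathrm{Var}_{\tilde\nu}F\le M_1\mathcal E_{\tilde\nu}(F)+\delta^2/8,\qquad M_1=3e^4M\tau^2/\sigma^2 .$$

The lazy Metropolis kernel $\tilde K$ for $\tilde\nu$ preserves $[0,1]$-valued functions and has spectrum in $[0,1]$. Hence $\mathrm{Var}_{\tilde\nu}(\tilde KF)\le\mathrm{Var}_{\tilde\nu}F-\mathcal E_{\tilde\nu}(F)/2$. Iterating gives
$$\mathrm{Var}_{\tilde\nu}(\tilde K^t\mathbf 1_B)\le\delta^2/8+e^{-t/(2M_1)}\le\delta^2/4 .$$
By Cauchy–Schwarz,
$$\int_A\tilde K^t\mathbf 1_B\,d\nu\ge e^{-2}\big(\tilde\nu(A)\tilde\nu(B)-\delta/2\big)\ge e^{-6}\nu(A)\nu(B)-\delta/2.\tag{8}$$

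**Step 3: removing the clipping.** Run the clipped and unclipped walks from $X$ with the same randomness. They coincide if $X$ and all $t$ proposals of the clipped walk lie in $\{|f|\le1\}$.

At every time, the clipped walk has density at most $e^2\tilde\nu\le e^4\nu$. Each of its proposals therefore has density at most $e^4(\nu*q_2)$. The density $\nu*q_2$ is log-concave, and (4) gives
$$\mathrm{TV}(\nu,\nu*q_2)\le1/8+2m\sigma^2/\rho^2\le1/4.$$
By (2), $\|f\|_{\nu*q_2}\le(Cd)^d\|f\|_\nu$. The variance hypothesis and the tail bound in Fact 2.1 then show that $\{|f|>1\}$ has mass at most $\delta/(2e^4(t+1))$ under both $\nu$ and $\nu*q_2$.

The two walks thus differ with probability at most $\delta/2$. Combining this with (8) proves the lemma. ∎

### B.3 Proof of Proposition 3.8

Assume $V=\mathrm{Var}_\mu\Delta>0$, since otherwise there is nothing to prove. Note that $V\le4R^2L$. Our choice of $t$ meets the requirement of Lemma 3.7 at every scale, and $\log(t/\delta)=O(\ell)$. So $\kappa=(Cd\ell)^{-2d}$ is below the variance threshold of that lemma.

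**Coupling the scales.** For the analysis, draw $X$ from the untruncated law $\mu$. Given $X$, independently draw $W_0\sim\mathcal N(X,\tau_0^2I)$ and $W_{i+1}\sim\mathcal N(X,\tau_i^2I)$ for $i<N$. Set $Z_0=W_0$ and $Z_{i+1}=(Z_i+W_{i+1})/2$. Then $Z_i\sim\mathcal N(X,\tau_i^2I)$, and the law of $X$ given $W_0,\dots,W_i$ is
$$\nu_i(x)\propto\mu(x)e^{-\|x-Z_i\|^2/2\tau_i^2}.$$
This density is $\tau_i$-curved. Write $V_i=\mathrm{Var}_{\nu_i}\Delta$. Conditioned on $X\in S$, the pair $(X,Z_i)$ has the law used by Algorithm 2 at scale $i$.

**Finding a good scale.** Each of the following five events fails with probability at most $\alpha/20$, by Markov's inequality and, where needed, a union bound over $i$.

1. *$V_0\ge V/C_d$.* The expectation of $\mathrm{KL}(\nu_0\|\mu)$ is the mutual information of $X$ and $Z_0$, which is at most $mb^2/(2\tau_0^2)=\alpha/200$. When the divergence is at most $1/8$, Pinsker's inequality and (2) give the claim.

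2. *$V_N\le\kappa$.* By Fact 2.2 and (5),
$$\mathbb EV_N\le\tau_N^2\,\mu\|\nabla\Delta\|^2\le C_d\,\tau_N^2m^3R^2L/a^2.$$
This is at most $\alpha\kappa/20$ when the constant in $N$ is large. That constant affects the constant in $\kappa$ only logarithmically, so the choices are consistent.

3. *$V_{i+1}\ge\alpha V_i/(C_dN)$ for all $i<N$.* Apply Lemma 3.6 to $\nu_i$, conditionally on $W_0,\dots,W_i$.

4. *$\int\nu_i^{[\rho_i]}\le9/8$ for all $i$.* Let $g_i$ be the density of $\mathcal N(0,\tau_i^2I)$. The envelope of a product is at most the product of the envelopes, so (3) gives
$$\mathbb E\int\nu_i^{[\rho_i]}\le\int\mu^{[\rho_i]}\int g_i^{[\rho_i]}\le1+\frac{Cm\rho_i}{\min\{a,\tau_i\}}.$$
Apply Markov's inequality to the nonnegative variable $\int\nu_i^{[\rho_i]}-1$.

5. *$\mathrm{tr}\,\mathrm{Cov}_{\nu_i}[T]\le40NkL/\alpha$ for all $i$.* Each trace has expectation at most $kL$.

After conditioning on $X\in S$, each event fails with probability at most $1/20$. The same holds for a sixth event.

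6. *$\nu_i(S)\ge\alpha/20$ for all $i$.* Stop at the first index where this fails. The conditional probability of $X\in S$ at that time is below $\alpha/20$. So failure and $X\in S$ occur together with probability at most $\alpha/20$.

Call $(i,Z_i)$ *good* if the inequalities in events 4–6 hold at index $i$ and
$$V_*\le V_i\le\kappa,\qquad\text{where }V_*=\min\{V,\alpha\kappa/N\}/C_d.$$
On all six events, the first index with $V_i\le\kappa$ is good. Hence Algorithm 2 draws a good pair with probability at least $1/(2(N+1))$.

**The signal at a good scale.** Fix a good pair and write $\nu=\nu_i$. Let $z_-\le z_+$ be the lower and upper quartiles of $\Delta$ under $\nu$ conditioned on $S$. The set $\{z_-\le\Delta\le z_+\}$ has $\nu$-mass at least $\alpha/40$. Fact 2.1, applied to $\Delta-(z_-+z_+)/2$, gives
$$(z_+-z_-)^2\ge\alpha^{2d}V_*/C_d.$$

Let $B=\{x:\|T(x)-\nu T\|\le G/2\}$. By events 5 and 6, $\nu(B^c)\le\alpha/160\le\nu(S)/8$. Therefore the sets
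$$A_-=S\cap B\cap\{\Delta\le z_-\},\qquad A_+=S\cap B\cap\{\Delta\ge z_+\}$$
each have $\nu$-mass at least $\nu(S)/8$.

The target of the walk is proportional to $\nu e^\Delta$. Lemma 3.7, with $\delta=c\alpha^2$, gives
$$\Pr[X\in A_-,\ X'\in A_+\mid Z_i,\ X\in S]\ge\frac{e^{-6}\nu(S)^2/64-\delta}{\nu(S)}\ge c\alpha.$$
On this event, step 3 of Algorithm 2 accepts and $(\theta-\theta^*)^\top D\ge z_+-z_-$. Since $V_*\le1$, we obtain
$$\mathcal I(\theta)\ge\frac{\alpha^{2d+1}V_*}{C_d(N+1)}.$$
Substituting the values of $V_*$, $\kappa$ and $N$ gives (1). ∎

## C Removing Prior Information

### C.1 Unknown Scaling

Draw truncated samples $X_0,\dots,X_m$. Let $E$ be the matrix with columns $X_j-X_0$ for $1\le j\le m$, and use the coordinates $E^{-1}(x-X_0)$. This change preserves A2, A3, $\theta^*$ and $\mathrm{Cov}_\mu[T]$. The new coordinates are affine invariant, so we may analyze them assuming that $\mu$ has mean zero and identity covariance.

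Since $\mathbb E\|X_j\|^2\le m/\alpha$, with probability at least $0.998$ we have $\|E\|\le Cm/\sqrt\alpha$ and $\|X_0\|\le C\sqrt{m/\alpha}$.

The $j$th row of $E^{-1}$ has norm $1/|v_j^\top(X_j-X_0)|$, where $v_j$ is a unit normal to the other columns. Both $v_j$ and $X_0$ are independent of $X_j$. By Fact 2.1 with degree one, the denominator is below $r$ with probability at most $Cr/\alpha$. Taking $r=c\alpha/m$ gives $\|E^{-1}\|\le Cm^{3/2}/\alpha$ with probability at least $0.998$.

The new covariance is $E^{-1}E^{-\top}$. We may therefore use $a=c\sqrt\alpha/m$ and $b=Cm^{3/2}/\alpha$, which completes the proof of Theorem 3.1. The new mean has norm at most $Cm^2/\alpha^{3/2}$. ∎

### C.2 Proof of Corollary 3.3

Change coordinates as in C.1. Then $1/a$, $b$ and the norm of the mean are all at most $B=(Cm/\alpha)^C$. Take $h=1$, and let $T$ list the $k=\binom{m+d}{d}-1$ nonconstant monomials of degree at most $d$.

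By Fact 2.1 for linear functions and Hölder's inequality, every monomial has $L^2(\mu)$-norm at most $C_dB^d$. So $L=kC_dB^{2d}$ is a valid bound.

To bound $\theta^*$, let $f=U-\mu U$. Every log-concave density on $\mathbb R^m$ satisfies $\mathrm{Var}_\mu[\log\mu]\le m$ [25], so $\|f\|_\mu\le\sqrt m$. Iterating (5) gives $\|\partial^\beta f\|_\mu\le(C_dmB)^d\sqrt m$ for every multi-index $\beta$. Taylor's formula states that, for every $x$,
$$\partial^\beta f(0)=\sum_{|\gamma|\le d}\partial^{\beta+\gamma}f(x)\frac{(-x)^\gamma}{\gamma!}.$$
Integrating against $\mu$ and applying Cauchy–Schwarz bounds every nonconstant coefficient of $U$. It follows that $R=(Cdm/\alpha)^{Cd^2}$ is a valid bound.

Thus $\ell=O\big(d^2\log(2dm/(\alpha\epsilon))\big)$, and Theorem 3.1 applies. Return $\hat U=-\hat\theta^\top T$, written in the original coordinates. ∎
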